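# How Often Is a Private Product Right? Confining the Error of Secure Multiplication to Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round multiplication of $M$ private real numbers by $N$ nodes and a linear decoder, where the view of any $t$ nodes must be differentially private. Exact computation needs $N>Mt$. Below this threshold, previous work has characterized the mean squared error. We ask instead how often the output can be correct to $n$ bits. For $t=1$ and inputs in $[-1,1]$, we show that $\Theta(\min\{M,\log(n/\rho)\})$ nodes are necessary and sufficient for success probability $1-\rho$. A fixed number of nodes can therefore multiply arbitrarily many inputs, with perfect privacy, in a regime where no scheme has smaller mean squared error than the constant zero. For every $t$, if $N\le Mt$ is at least a constant fraction of $Mt$, the best value of $n/\rho$ is $2^{\Theta(M)}$. The known mean-square-optimal schemes give only $O(M)$ bits. For two multiplicands with additive noise, we determine the optimal success probability up to constant factors. Unlike the mean squared error, it improves polynomially from $N=t+1$ to $N=t+2$.

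## I. Introduction

Secret sharing allows a group of nodes to compute on data that no small coalition can see. With Shamir's scheme [4], as used in the BGW protocol [5], each node multiplies its shares of $M$ inputs, and a linear combination of the results equals the product. Privacy against $t$ nodes then costs $Mt+1$ nodes.

Cadambe, Devulapalli, Jeong and Calmon [1] showed that fewer nodes can be used if perfect privacy is relaxed to $\epsilon$-differential privacy (DP) [6] and some error is accepted. For $M=2$ and $t<N\le2t$, they found the smallest mean squared error (MSE) and approached it with layered noise. Hu and Cadambe [2] extended this characterization to $(M-1)t<N\le Mt$.

A bound on the MSE does not say whether the error is present in most runs or only in a few. This paper studies the probability that the output is correct to a prescribed precision. For many multiplicands, the error forced by the converse bounds can be moved to an event of exponentially small probability. Outside that event, exponentially many bits are correct.

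## II. Summary of Main Results and Key Ideas

Call a scheme *$(n,\rho)$-accurate* if, for every input in $[-1,1]^M$, its output is within $2^{-n}$ of the product with probability at least $1-\rho$. For $N\le Mt$, we prove that every private scheme satisfies
$$\log(n/\rho)=O(N/t).\tag{1}$$
Once $N/t$ exceeds a constant, we attain this order in two regimes: when $t=1$, and when $N$ is at least a fixed fraction of $Mt$. The second regime includes $(M-1)t<N\le Mt$. Two baselines put this in context.

*Baseline 1: Real-valued Shamir sharing.* This is exact for every $\epsilon>0$, but it uses $Mt+1$ nodes.

*Baseline 2: Layered noise [1], [2].* With $(M-1)t+1$ nodes, the limiting error is a product of $M$ independent residuals with bounded densities. For fixed $\epsilon$, this gives $n=O(M)$.

*High-level description of our scheme.* Suppose first that $t=1$ and the inputs are signs. Each client writes its input as a product of $N$ random signs and gives node $i$ all but the $i$-th. Let $B_k$ be the product, over clients, of the $k$-th signs. The desired value is $B_1\cdots B_N$, and node $i$ knows every factor except $B_i$. For public uniform signs $r_k$, consider
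$$\widetilde C=\prod_{k=1}^N B_k-\prod_{k=1}^N(B_k-r_k).\tag{2}$$
Every monomial of (2) omits some $B_k$, so some node can compute it. The output is exact except with probability $2^{-N}$, in which case it is wrong by $2^N$.

Real inputs are harder. Expanding each factor in binary creates far too many terms for a union bound. Modular arithmetic does not help directly, because the decoder adds over $\mathbb R$. We proceed in three steps.

1. Repeated interpolation writes a product of $D$ long integers as a short linear combination of products of integers of size $O(\sqrt D)$.
2. Each small product depends only on the histogram of its factors. Once that histogram is known modulo a constant, the dependence is a polynomial of low degree.
3. The residues are described by $2^{o(D)}$ characters. Each agrees with a low-degree polynomial except with probability $2^{-\Omega(D)}$.

*Remark 1.* Our schemes for general $M$ keep the linear decoder of [1], [2], but use general encoders and node computations. This freedom does not remove the MSE barrier: if $N/t$ is fixed and $M\to\infty$, every such scheme has MSE at least $1-o(1)$ (Theorem III.2). However, merely clipping the output of an $(n,\rho)$-accurate scheme to $[-1,1]$ gives MSE at most $4^{-n}+4\rho$.

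*Remark 2.* The constants in our construction are very large. The results describe limits and are not a practical protocol.

### A. Related Work

**Differentially private multiplication.** The closest works are [1], [2], and the treatment of erasures and adversarial nodes in [3]. All three measure MSE. To our knowledge, the optimal success probability in this model has not been studied.

**Homomorphic secret sharing and communication complexity.** Our general model is a real-valued, differentially private form of additive homomorphic secret sharing, whose connection with communication complexity is developed in [7]. We use replicated sharing [8]. Identity (2) is a version of Grolmusz's missing-pattern idea [9], and histograms are central to the protocols of [10].

**Probabilistic polynomials.** Random low-degree polynomials that are usually exact go back to Razborov and Smolensky [11], [12]. Interpolating on the window where a sum concentrates is used by Alman and Williams [13]. Step 1 iterates Toom's multiplication method [14]. Our new ingredient is the combination in Proposition IV.2, which tolerates exponentially long integers.

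**Sublevel set estimates.** Our bound on $n$ adapts the repeated Cauchy–Schwarz method of Babai, Nisan and Szegedy [15] and the estimates of Carbery, Christ and Wright [16]. We claim no novelty for that technique.

## III. System Model and Statement of Main Results

Throughout, $M\ge2$, $t\ge1$ and $n\ge1$ are integers, and $0<\rho\le1/10$. We write $\log$ for the binary logarithm, $[D]=\{1,\dots,D\}$, and $e(x)=\exp(2\pi\mathrm ix)$.

### A. System Model

Client $j\in[M]$ holds $A_j\in\mathbb R$. Using randomness independent of the other clients, it produces shares $W_{j,1},\dots,W_{j,N}$ in standard Borel spaces. Node $i$ outputs a real measurable function $\widetilde C_i$ of $(W_{1,i},\dots,W_{M,i})$. The decoder outputs
$$\widetilde C=w_0+\sum_{i=1}^Nw_i\widetilde C_i,$$
where the coefficients are fixed.

**Definition III.1.** A scheme satisfies *$t$-node $\epsilon$-DP* if, for every client $j$ and every set $\mathcal T$ of at most $t$ nodes, changing $A_j$ by at most $1$ changes the probability of any event concerning $(W_{j,i})_{i\in\mathcal T}$ by a factor of at most $e^\epsilon$. *Perfect privacy* is the case $\epsilon=0$.

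**Definition III.2.** For $M=2$, a scheme is *scalar* if node $i$ receives $\widetilde A_i=a_iA+\widetilde R_i$ and $\widetilde B_i=b_iB+\widetilde S_i$ and outputs $\widetilde A_i\widetilde B_i$. Here $a_i,b_i$ are constants. The noise vectors are independent of each other and of the inputs, and need not have mean zero. This is the model of [1, Sec. III-A].

### B. Statement of Main Results

We begin with achievability.

**Theorem III.1.** *An $(n,\rho)$-accurate scheme exists in each of the following cases.*

*(a) With $t$-node $\epsilon$-DP for any $\epsilon>0$, if $N>\alpha Mt$ and $M\ge C_\alpha\log(n/\rho)$. Here $\alpha\in(0,1)$ is arbitrary, and $C_\alpha$ depends only on $\alpha$.*

*(b) With perfect privacy and for every $M$, if $t=1$ and $N\ge C\log(n/\rho)$. Here $C$ is an absolute constant.*

*(c) With perfect privacy and for every $M$, if $N\ge(n/\rho)^{C_t}$. Here $C_t$ depends only on $t$.*

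*Remark 3.* These schemes are private between any two inputs, so they can be rescaled. Inputs bounded by $\Lambda\ge1$ are handled by replacing $n$ with $n+\lceil M\log\Lambda\rceil$. If only $\mathbb E[A_j^2]\le1$ is assumed, as in [1], clipping at $\Lambda=\sqrt{M/\rho}$ adds at most $\rho$ to the failure probability. Part (b) then uses $O(\log(Mn/\rho))$ nodes.

The converse applies to all schemes.

**Theorem III.2.** *Let $0\le\epsilon\le1$ and $N\le Mt$. Put $d=\lceil N/t\rceil$ and $\beta=(\tanh\epsilon)^{\lfloor M/d\rfloor}$. Every scheme with $t$-node $\epsilon$-DP has MSE at least $(1-\beta^2)^d$ on some input in $\{\pm1\}^M$. If the scheme is $(n,\rho)$-accurate, then*
$$\rho\ge\Big(\frac{1-\beta}2\Big)^d\ge9^{-d}\qquad\text{and}\qquad n\le2^{d+2}.$$

**Corollary III.2.1.** *Let $0<\epsilon\le1$.*

*(i) For $t=1$, the least number of nodes in an $(n,\rho)$-accurate $\epsilon$-DP scheme is $\Theta(\min\{M,\log(n/\rho)\})$, with absolute constants.*

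*(ii) For any $t$ and $\alpha Mt<N\le Mt$, such a scheme exists if $\log(n/\rho)\le M/C_\alpha$, and does not exist if $\log(n/\rho)>6M$.*

For two multiplicands, let $p_N(\epsilon,\delta)$ be the supremum, over scalar schemes with $t$-node $\epsilon$-DP, of
$$\inf_{(A,B)\in\mathbb R^2}\mathbb P\big(|\widetilde C-AB|\le\delta\big).$$

**Theorem III.3.** *Let $0<\epsilon\le1$ and $\tau=\epsilon^2\delta\in(0,1]$. With absolute constants,*
$$p_N(\epsilon,\delta)=\begin{cases}\Theta\big(\tau\ln(e/\tau)\big),&N=t+1,\\ \Theta(\sqrt\tau),&t+2\le N\le2t.\end{cases}$$

Thus the number of nodes matters within the range $t<N\le 2t$, where the optimal MSE of [1] is constant.

## IV. Achievability: Proof of Theorem III.1

### A. A Low-Degree Representation of the Product

Let $\Omega_1,\dots,\Omega_D$ be finite sets. A function on $\prod_k\Omega_k$ has *degree at most $s$* if it is a polynomial of total degree at most $s$ in the indicators $\mathbf 1\{\omega_k=a\}$. Each monomial then involves at most $s$ coordinates.

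**Lemma IV.1.** *For all sufficiently large $D$ and every integer $b\ge1$, there is an identity*
$$X_1\cdots X_D=\sum_\ell\lambda_\ell\prod_{k=1}^Dz_{\ell,k}(X_k),\qquad X_k\in\{0,\dots,2^b-1\},$$
*with real constants $\lambda_\ell$ and integer-valued functions $0\le z_{\ell,k}<8\sqrt D$. The number of terms is at most $b^6\,2^{o(D)}$, where the $o(D)$ does not depend on $b$.*

*Proof.* We repeat one basic step. Suppose that $g$ integers each have $q$ digits in base $Q$. Let $p_1,\dots,p_g$ be their digit polynomials, so that the integers are $p_k(Q)$. The polynomial $\prod_kp_k$ has degree at most $g(q-1)$. By interpolation, $\prod_kp_k(Q)$ is a fixed linear combination of the products $\prod_kp_k(c)$, for $c=0,\dots,g(q-1)$.

*First phase.* Suppose that the current bit length $b'$ exceeds $D$. Apply the step with $g=D$, $q=\lceil\sqrt{b'}\rceil$ and $Q=2^q$. The new factors are less than $2^q(Dq)^q$. Their bit length is $O(\sqrt{b'}\log b')$, which is at most $(b')^{2/3}$ for large $D$. Each term is replaced by at most $Dq\le(b')^2$ terms. Repeating until the bit length is at most $D$ gives at most
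$$b^{2(1+2/3+4/9+\cdots)}=b^6$$
terms.

*Second phase.* Put $g=\lfloor D^{1/4}\rfloor$ and split $[D]$ into $\lceil D/g\rceil$ blocks of size at most $g$. If all factors are less than $H$, apply the step in every block with $q=2$ and $Q=\lceil\sqrt H\rceil$. The new factors are at most $(Q-1)(g+1)<2g\sqrt H$. Thus each round replaces $H/(4g^2)$ by its square root.

Starting from $H=2^D$, after $\lceil\log D\rceil$ rounds we have $H\le8g^2\le8\sqrt D$. This phase multiplies the number of terms by at most $(g+1)^{\lceil D/g\rceil\lceil\log D\rceil}=2^{o(D)}$. ∎

**Proposition IV.2.** *For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $D_\alpha$ with the following property. Let $D\ge D_\alpha$ and*
$$\Phi(\omega)=\varphi\Big(\sum_{k=1}^D\kappa_k(\omega_k)\Big)\prod_{k=1}^DX_k(\omega_k),\tag{3}$$
*where $\varphi$ is any real function, $\kappa_k$ takes values in $\{0,\dots,4D-1\}$, and $X_k$ is integer-valued with $|X_k|<2^b$. Put $m=\lceil6/\alpha\rceil$. Then there are real functions $\Phi_r$ of degree at most $\alpha D$, indexed by $r\in\mathbb Z_m^D$, such that for uniform $r$ and every $\omega$,*
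$$\mathbb P\big(\Phi_r(\omega)\ne\Phi(\omega)\big)\le b^6e^{-c_\alpha D}.$$

*Proof.* *Step 1: Small factors.* Apply Lemma IV.1 to the numbers $|X_k|$ and restore their signs. This writes $\Phi$ as a linear combination of at most $b^62^{o(D)}$ terms $\varphi(\sum_k\kappa_k)\prod_kz_k$, with integers $|z_k|<8\sqrt D$.

Fix one term, and write $\kappa_k$ with two digits in base $\lceil2\sqrt D\rceil$. Let $v_k(\omega_k)\in\{0,1\}^K$ be the concatenation of the indicator vectors of $z_k$ and of these two digits. Here $K=O(\sqrt D)$. The term is a function of the histogram $\mathbf H=\sum_kv_k$, whose entries are nonnegative integers with sum $3D$.

*Step 2: Residues.* Fix $u\in\{0,\dots,m-1\}^K$. If $\mathbf H\equiv u\pmod m$, then $\mathbf H=u+m\mathbf H'$, where $\mathbf H'$ lies in
$$\Delta=\Big\{x\in\mathbb Z_{\ge0}^K:\ \sum_ax_a\le3D/m\Big\}.$$
Every function on $\Delta$ is a polynomial of total degree at most $3D/m\le\alpha D/2$. Indeed, for $y\in\Delta$ the polynomial $\prod_a\binom{x_a}{y_a}$ equals $1$ at $x=y$ and vanishes unless $x\ge y$ coordinatewise. These polynomials therefore form a triangular basis.

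Now expand the indicator of each residue class in characters of $\mathbb Z_m^K$. The term becomes
$$\sum_{\xi\in\mathbb Z_m^K}e(\xi\cdot\mathbf H/m)\,P_\xi(\mathbf H),\qquad\deg P_\xi\le\alpha D/2.\tag{4}$$
Each entry of $\mathbf H$ has degree at most one in $\omega$. Hence $P_\xi(\mathbf H)$ has degree at most $\alpha D/2$.

*Step 3: Characters.* Fix $\xi$ and define
$$Z=\sum_{k=1}^D\big((\xi\cdot v_k+r_k)\bmod m\big).$$
For fixed $r$, this has degree at most one, and
$$e(\xi\cdot\mathbf H/m)=e\Big(-\sum_kr_k/m\Big)\,e(Z/m).$$
Replace $e(Z/m)$ by its interpolating polynomial on the integers satisfying $|Z-D(m-1)/2|\le\alpha D/4$. That polynomial has degree at most $\alpha D/2$.

For fixed $\omega$, the summands of $Z$ are independent and uniform on $\{0,\dots,m-1\}$. By Hoeffding's inequality, the replacement changes the value with probability at most $2\exp(-\alpha^2D/(8m^2))$.

Make this replacement throughout (4), for every term, and let $\Phi_r$ be the real part of the result. Its degree is at most $\alpha D$. By a union bound, it differs from $\Phi(\omega)$ with probability at most
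$$b^6\,2^{o(D)}\,m^{O(\sqrt D)}\cdot2\exp\big(-\alpha^2D/(8m^2)\big).$$
The claim follows with $c_\alpha=\alpha^2/(16m^2)$. ∎

### B. Description of the Coding Schemes

Clients first clip their inputs to $[-1,1]$. Client 1 draws the seed $r$ independently of everything else and sends it to all nodes.

*Scheme for part (a).* Take $D=M$ and $\nu=n+\lceil\log M\rceil$. Let $\omega_j=X_j$ be $2^\nu A_j$ rounded toward zero. Apply Proposition IV.2 to $\Phi=2^{-\nu M}\prod_jX_j$.

Client $j$ shares each indicator $I=\mathbf 1\{\omega_j=a\}$ with a polynomial $I+\sum_{l=1}^tG_lx^l$. The coefficients $G_l$ are fresh independent Laplace variables of scale $\lambda$. Node $i$ receives the values at $x=i$ and evaluates the polynomial $\Phi_r$ on them. The outputs lie on a polynomial in $x$ of degree at most $\alpha Mt<N$. Interpolation at $0$ therefore gives $\Phi_r(\omega)$.

*Scheme for parts (b) and (c).* Take $\alpha=1/(t+1)$ and $D=\lceil C'\log(n/\rho)\rceil$, where $C'$ is sufficiently large in terms of $t$. Set
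$$T=4n/\rho,\qquad L=4T\ln(4/\rho),\qquad s=\lceil\log(4/\rho)\rceil,\qquad\nu=n+\lceil2L+\log D\rceil.$$
The clients will add logarithms modulo $L$. Random flags suppress the output when the product is small enough to cause wraparound.

Client $j$ computes $y_j=-\ln|A_j|\in[0,\infty]$ and privately raises a flag with probability $1-e^{-y_j/T}$. It then forms an element of the group $(\mathbb R/L\mathbb Z)\times\mathbb Z_2\times\mathbb Z_2^s$:

- Without a flag, the element is $(y_j\bmod L,\ \mathbf 1\{A_j<0\},\ 0)$.
- With a flag, the element is $(0,0,U)$, where $U$ is uniform.

The client splits this element into $D$ summands, chosen uniformly subject to their sum.

Let $(Y_k,\sigma_k,U_k)$ be the sum over clients of the $k$-th summands, with $Y_k\in[0,L)$. Define
$$\kappa_k=\lfloor4DY_k/L\rfloor,\qquad X_k=\lfloor2^\nu e^{-Y_k}\rfloor,\qquad\omega_k=(\kappa_k,X_k,\sigma_k,U_k).$$
Let $\widehat w$ be the integer nearest to $\sum_k\kappa_k/(4D)$, with ties rounded down. Put
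$$\Phi=\mathbf 1\Big\{\sum_kU_k=0\Big\}\;2^{-\nu D}e^{L\widehat w}\prod_k(-1)^{\sigma_k}X_k.\tag{5}$$
The indicator equals $2^{-s}\sum_{\xi\in\mathbb Z_2^s}\prod_k(-1)^{\xi\cdot U_k}$. Hence $\Phi$ is a sum of $2^s$ functions of the form (3), with $b=\nu+1$. Apply Proposition IV.2 to each, and let $\Phi_r$ be the sum of the results.

Nodes are labelled by subsets $S\subset[D]$:

- For $t=1$, use the $D$ sets of size $D-1$.
- For general $t$, use all sets of size $\lfloor\alpha D\rfloor$. There are at most $2^D\le(n/\rho)^{C_t}$ of them.

Any remaining nodes are unused. Node $S$ receives from every client the summands with indices in $S$, so it knows $(\omega_k)_{k\in S}$. Assign each monomial of $\Phi_r$ to one node that knows all of its coordinates. Each node outputs the sum of its monomials, and the decoder adds the outputs to obtain $\Phi_r(\omega)$.

### C. Privacy Analysis

In parts (b) and (c), no $t$ labels cover $[D]$. A coalition thus sees at most $D-1$ summands from each client. These are independent and uniform whatever the input, so privacy is perfect.

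For part (a), we use the following consequence of the form of the Laplace density. Let $G$ have independent Laplace coordinates of scale $\lambda$, and let $\mathbf V$ be invertible. Then the densities of $z+\mathbf VG$ and $z'+\mathbf VG$ have ratio at most
$$\exp\big(\|\mathbf V^{-1}(z-z')\|_1/\lambda\big).\tag{6}$$
The shares that $t$ nodes receive from one client have this form. The matrix $\mathbf V$ is block diagonal with invertible Vandermonde blocks, and $z$ takes finitely many values. There are finitely many coalitions, so a sufficiently large $\lambda$ gives $t$-node $\epsilon$-DP.

### D. Accuracy Analysis

*Part (a).* We have $|\Phi-\prod_jA_j|\le M2^{-\nu}\le2^{-n}$. Moreover, $\Phi_r\ne\Phi$ with probability at most $(\nu+1)^6e^{-c_\alpha M}$. This is at most $\rho$ when $M\ge C_\alpha\log(n/\rho)$ and $C_\alpha$ is large.

*Parts (b) and (c).* Put $Y=\sum_jy_j$, so that $|\prod_jA_j|=e^{-Y}$. The probability that no flag is raised is $e^{-Y/T}$. Each of the following events therefore has probability at most $\rho/4$:

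1. Some flag is raised and $Y<n$.
2. Some flag is raised and $\sum_kU_k=0$.
3. No flag is raised and $Y>L/4$.

In addition,
$$\mathbb P(\Phi_r\ne\Phi)\le(8/\rho)(\nu+1)^6e^{-c_\alpha D}\le\rho/4,$$
because $\nu=O((n/\rho)^2+\log D)$ and $C'$ is large. Suppose that none of these four events occurs.

If a flag is raised, the output is $0$ and the error is $e^{-Y}\le2^{-n}$.

If no flag is raised, then $\sum_kY_k=Y+Lw$ for some integer $w$, and $0\le Y\le L/4$. It follows that $|\sum_k\kappa_k/(4D)-w|\le1/4$, so $\widehat w=w$. Also,
$$2^{-\nu}X_k=e^{-Y_k}(1-\theta_k),\qquad0\le\theta_k\le2^{-\nu}e^L\le2^{-n}/D.$$
Substituting in (5) gives $\Phi=\prod_jA_j\cdot\prod_k(1-\theta_k)$, which is within $2^{-n}$ of the product. This proves Theorem III.1. ∎

## V. Proofs of Theorem III.2 and Corollary III.2.1

We first record what privacy implies about conditional distributions.

**Lemma V.1.** *Let $V$ be an $\epsilon$-DP view of $A$, with $\epsilon\le1$. Almost surely:*

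*(i) If $A$ is uniform on $\{\pm1\}$, then $|\mathbb E[A\mid V]|\le\tanh\epsilon$.*

*(ii) If $A$ is uniform on $[-1,1]$, its conditional density given $V$ is at most $4$.*

*(iii) If $\epsilon>0$ and $A$ has density $\pi(a)=\frac\epsilon2e^{-\epsilon|a|}$, its conditional density given $V$ is at most $4\epsilon$.*

*Proof.* Let $K_a$ be the law of $V$ given $A=a$, and let $\mu$ be the unconditional law. For $a,a'\in[-1,1]$ we have $K_a\le e^{2\epsilon}K_{a'}$. This gives (i), and gives (ii) with the bound $e^{2\epsilon}/2<4$.

For (iii), integrate the inequality $\pi(a+u)K_{a+u}\ge e^{-2\epsilon\lceil|u|\rceil}\pi(a)K_a$ over $u\in\mathbb R$. The result is $\pi(a)K_a\le\frac12(e^{2\epsilon}-1)\mu\le4\epsilon\mu$. ∎

The next lemma is proved in Appendix A.

**Lemma V.2.** *Let $d\ge2$, and let $\omega_1,\dots,\omega_d$ be independent. Suppose that each $B_k=B_k(\omega_k)$ has density at most $h$, and that $F_k(\omega)$ does not depend on $\omega_k$. Then*
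$$\mathbb P\Big(\Big|\prod_kB_k-\sum_kF_k\Big|\le\delta\Big)\le3\big((8h)^d\delta\big)^{2^{1-d}}.$$

*Proof of Theorem III.2.* Partition the nodes into sets $\mathcal T_1,\dots,\mathcal T_d$ of size at most $t$. Partition the clients into sets $J_1,\dots,J_d$ of size at least $\lfloor M/d\rfloor$. Draw the inputs independently, from distributions specified below. Let $\omega_k$ consist of the inputs and shares of the clients in $J_k$, and put $B_k=\prod_{j\in J_k}A_j$.

Let $V$ consist, for every $k$, of the shares sent from $J_k$ to $\mathcal T_k$. Conditionally on $V$, the clients remain independent. The outputs of $\mathcal T_k$ depend on $\omega_k$ only through $V$. Therefore, given $V$,
$$\widetilde C=\sum_{k=1}^dF_k(\omega),\qquad\text{where $F_k$ does not depend on $\omega_k$.}\tag{7}$$

*Bounds on $\rho$ and on the MSE.* Let the inputs be uniform signs. By Lemma V.1(i), $|\mathbb E[B_k\mid V]|\le\beta$. Write $p_k^\pm=\mathbb P(B_k=\pm1\mid V)$. Given $V$, draw $\omega_k^+$ and $\omega_k^-$ independently from the laws of $\omega_k$ conditioned on $B_k=1$ and on $B_k=-1$.

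For $u\in\{\pm1\}^d$, let $E_u$ be the error $\widetilde C-\prod_kB_k$ at $(\omega_1^{u_1},\dots,\omega_d^{u_d})$. The conditional law of the actual error is the mixture of the laws of $E_u$, with weights $p(u)=\prod_kp_k^{u_k}$. In the alternating sum over $u$, every $F_k$ cancels, so
$$\sum_u\Big(\prod_ku_k\Big)E_u=-2^d.$$
Some $E_u$ therefore has absolute value at least $1$. Hence the failure probability is at least $\min_up(u)\ge((1-\beta)/2)^d$. This is at least $9^{-d}$, since $\tanh1<7/9$.

The same identity and Cauchy–Schwarz give
$$\sum_up(u)E_u^2\ge\frac{4^d}{\sum_u1/p(u)}=\prod_k4p_k^+p_k^-\ge(1-\beta^2)^d.$$
Taking expectations proves the MSE bound.

*Bound on $n$.* Since $9^{-d}\le\rho\le1/10$, we have $d\ge2$. In each $J_k$, let one input be uniform on $[-1,1]$ and fix the others at $1$. Lemmas V.1(ii) and V.2, applied to (7), yield
$$\tfrac9{10}\le3\,(32^d\,2^{-n})^{2^{1-d}}\le96\cdot2^{-n2^{1-d}}.$$
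Thus $n\le7\cdot2^{d-1}\le2^{d+2}$. ∎

*Proof of Corollary III.2.1.* For an accurate scheme with $N\le Mt$, we have shown that $d\ge2$ and $n/\rho\le4\cdot18^d<2^{6d}$. This gives both lower bounds. The upper bounds follow from Theorem III.1 and, when $M$ is the smaller term in (i), from Baseline 1. ∎

## VI. Two Multiplicands: Proof of Theorem III.3

### A. Achievable Scheme

For $N=t+1$ we use an unbiased version of the layered scheme of [1], whose error tends to $-RS$. With one more node, we can complete the square and obtain $(R-S)^2/2$.

Let $N=t+2$; any further nodes are unused. Fix distinct reals $x_1,\dots,x_N$. The space
$$\mathcal K=\Big\{z\in\mathbb R^N:\ \sum_iz_i=\sum_ix_iz_i=0\Big\}$$
projects bijectively onto any $t$ coordinates. In particular, it contains a vector with no zero entry. We can therefore choose weights with $\sum_iw_i=1$ and $\sum_iw_ix_i=0$ for which $\min_i|w_i|$ is arbitrarily large.

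Let $R$ be Laplace with scale $2/\epsilon$, and put $g(r)=\frac12\min\{r^2,\epsilon^{-2}\}$. Let $Z_1,\dots,Z_t$ be independent Laplace variables of scale $\lambda$. Determine $Z_{t+1}$ and $Z_{t+2}$ from
$$\sum_iZ_i=R,\qquad\sum_ix_iZ_i=g(R).$$
With an independent copy $(S,Z')$ of $(R,Z)$, set
$$\widetilde A_i=A-R+x_i+Z_i/w_i,\qquad\widetilde B_i=B-S+x_i+Z_i'/w_i.$$

*Privacy.* What $t$ nodes $\mathcal T$ see of $A$ is a function of $(A-R,Z_{\mathcal T})$. The first component is $(\epsilon/2)$-DP. Given its value, $Z_{\mathcal T}$ is a Lipschitz function of $A$ plus an invertible linear image of $(Z_1,\dots,Z_t)$. By (6), a large $\lambda$ makes this conditional law $(\epsilon/2)$-DP. The choice of $\lambda$ does not depend on the weights. The same argument applies to $B$.

*Accuracy.* Take $w_0=-\sum_iw_ix_i^2$. Both noise vectors have weighted sum zero, and expansion gives
$$\widetilde C-AB=g(R)+g(S)-RS+\sum_iZ_iZ_i'/w_i.\tag{8}$$
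The last sum tends to zero almost surely as $\min_i|w_i|\to\infty$. On $[0,1]^2$, the density of $(\epsilon R,\epsilon S)$ is at least $1/49$, and the remaining terms of (8) equal $(R-S)^2/2$. The strip $|x-y|\le\sqrt\tau$ has area at least $\sqrt\tau$ in this square. Hence $p_N\ge\sqrt\tau/49$.

For $N=t+1$, set all $x_i=0$ and keep only the constraints $\sum_iw_i=1$ and $\sum_iZ_i=R$. The privacy argument is unchanged, and the limiting error is $-RS$. The region $xy\le\tau/2$ has area $\frac\tau2\ln(2e/\tau)$ in the unit square. This gives the required lower bound.

### B. Converse

Let $A$ and $B$ be independent, each with the density in Lemma V.1(iii), and put $h=4\epsilon$. For $t<N\le2t$, equation (7) and Lemma V.2 bound the success probability by $96\sqrt\tau$. This holds even for schemes that are not scalar.

Now consider a scalar scheme with $N=t+1$. Its error is
$$(\theta-1)AB+UB+U'A+E,$$
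where
$$\theta=\sum_iw_ia_ib_i,\quad U=\sum_iw_ib_i\widetilde R_i,\quad U'=\sum_iw_ia_i\widetilde S_i,\quad E=w_0+\sum_iw_i\widetilde R_i\widetilde S_i.$$
Take the fixed inputs $(x,x^2)$ and let $x\to\infty$. By dominated convergence, the worst-case success probability is zero unless $\theta=1$. If $\theta=1$, it is at most the probability of
$$\mathcal E=\{U=U'=0,\ |E|\le\delta\}.$$

Assume that $\theta=1$, and choose $i_0$ with $w_{i_0}a_{i_0}b_{i_0}\ne0$. Suppose first that $w_ia_i=w_ib_i=0$ for all $i\ne i_0$. Then $U$ is a nonzero multiple of $\widetilde R_{i_0}$. This variable has no atom, because DP would turn one atom into uncountably many. So $\mathbb P(\mathcal E)=0$.

Otherwise there are distinct $i,k$ with $w_ib_i\ne0$ and $w_ka_k\ne0$. Return to the random inputs above, which does not change $\mathbb P(\mathcal E)$. Condition on the two $t$-node views $(\widetilde A_l)_{l\ne i}$ and $(\widetilde B_l)_{l\ne k}$. On $\mathcal E$,
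$$\sum_lw_lb_l\widetilde A_l=A,\qquad\sum_lw_la_l\widetilde B_l=B.$$
So $\widetilde A_i$ is affine in $A$, and $\widetilde B_k$ is affine in $B$, with coefficients determined by the views. Since $i\ne k$, the output $\widetilde C$ is affine in $(A,B)$. Consequently, $\mathcal E$ implies
$$|(A-c_1)(B-c_2)-c_3|\le\delta,$$
where $c_1,c_2,c_3$ are determined by the views.

Given the views, $A$ and $B$ are independent with densities at most $h$. With $q=4h^2\delta=64\tau$, we obtain for $q\le1$
$$\mathbb P(\mathcal E)\le2h\int_0^{1/(2h)}\min\{1,2h\delta/x\}\,dx=q\ln(e/q).$$
For $q>1$, the claimed upper bound is trivial. ∎

## VII. Conclusion

Below the BGW threshold, mean squared error and success probability lead to very different limits. With many multiplicands, the MSE can remain as large as that of the zero estimate while the output is almost always correct to exponentially many bits. With two multiplicands, a node that does nothing for the MSE improves the success probability from about $\tau$ to $\sqrt\tau$.

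Our bounds do not match when $t\ge2$ and $N/t$ is much smaller than $M$. There, a number of nodes independent of $M$ still suffices, but our upper bound is polynomial in $n/\rho$ and our lower bound is logarithmic. We do not know whether $O(t\log(n/\rho))$ nodes are always enough. It would also be useful to find constructions with moderate constants and to analyze them in finite precision.

## Appendix A: Proof of Lemma V.2

If $H$ has density at most $h$, then $\mathbb E|H|^{-1/2}\le2h\int_0^{1/(2h)}x^{-1/2}dx=\sqrt{8h}$. By Jensen's inequality,
$$\mathbb E|H|^{-\theta}\le(8h)^\theta\qquad(0<\theta\le1/2).\tag{9}$$

Define
$$\Gamma_d(\lambda)=\sup\Big|\mathbb E\Big[e^{\mathrm i\lambda B_1\cdots B_d}\prod_{k=1}^d\phi_k\Big]\Big|.$$
The supremum is over measurable functions of $(\omega_1,\dots,\omega_d)$ such that $|\phi_k|\le1$ and $\phi_k$ does not depend on $\omega_k$. We claim that
$$\Gamma_d(\lambda)\le\big((8h)^d/|\lambda|\big)^{2^{1-d}}.\tag{10}$$

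For $d=2$, the expectation equals $\iint e^{\mathrm i\lambda xy}f_1(x)f_2(y)\,dx\,dy$, where $|f_k|$ is bounded by the density of $B_k$. Since $\|f_k\|_2^2\le h$, Plancherel's theorem bounds its absolute value by $h\sqrt{2\pi/|\lambda|}$. This proves (10) for $d=2$.

For $d\ge3$, apply Cauchy–Schwarz in $(\omega_1,\dots,\omega_{d-1})$. This removes $\phi_d$ and introduces an independent copy $\omega_d'$. For fixed $\omega_d,\omega_d'$, the factor $\phi_k(\cdot,\omega_d)\overline{\phi_k(\cdot,\omega_d')}$ still does not depend on $\omega_k$. Therefore
$$\Gamma_d(\lambda)^2\le\mathbb E\,\Gamma_{d-1}\big(\lambda(B_d-B_d')\big).$$
The difference $B_d-B_d'$ has density at most $h$. Induction and (9) now give (10).

Finally, put $Z=\prod_kB_k-\sum_kF_k$ and $\theta=2^{1-d}$. Taking $\phi_k=e^{-\mathrm i\lambda F_k}$ shows that $|\mathbb Ee^{\mathrm i\lambda Z}|\le\Gamma_d(\lambda)$. For an independent standard Gaussian $G$,
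$$\mathbb P(|Z|\le\delta)\le\sqrt e\,\mathbb Ee^{-Z^2/(2\delta^2)}=\sqrt e\,\mathbb Ee^{\mathrm iGZ/\delta}\le\sqrt e\,\big((8h)^d\delta\big)^\theta\,\mathbb E|G|^{-\theta}.$$
By (9), $\sqrt e\,\mathbb E|G|^{-\theta}\le(8e/\sqrt{2\pi})^{1/2}<3$. ∎
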